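\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\Tr{{\rm Tr\,}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\re{{\rm e}}
\def\ri{{\rm i}}
\def\sP{{\mathsf P}}
\def\bE{{\mathbf E}}
\def\bD{{\mathbf D}}
\def\bM{{\mathbf M}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}
\def\cT{{\mathcal T}}
\def\Zp{Z_{\rm peak}}
\def\sinc{{\rm sinc}}
\def\Real{{\rm Re\,}}
\def\wh{\widehat}
\def\eps{\varepsilon}

\title{Peak and mean relative entropy supply in linear systems with Gaussian nominal noise: the exact worst-case gap in the robustness index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness index of Vladimirov and Petersen is the least conditional relative entropy per step with which a noise player can keep a weighted second moment of the state at $\gamma$ times its nominal value. This entropy is averaged over the state. We determine how much the index can increase if the entropy is bounded at every state instead, as in robust dynamic programming. For stable reachable discrete-time linear systems with white Gaussian nominal noise, the supremum of the ratio of the two indices, over all dimensions and weights, is a function $c(\gamma)$ given by a scalar minimization involving Bessel functions. It equals $\pi/2$ up to a finite critical loss level and then decreases strictly to $\pi^2/8$. The upper bound comes from a relay driven by a Gaussian signal and a sinusoid. The matching lower bound holds against all nonlinear and non-Gaussian noise strategies, and uses systems with many narrow passbands on separated time scales. These systems can be chosen to have a single input, or to be one-step reachable. A one-dimensional example is also discussed.
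\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{PEAK AND MEAN RELATIVE ENTROPY SUPPLY}{PEAK AND MEAN RELATIVE ENTROPY SUPPLY}

\section{Introduction}

Relative entropy is a convenient description of uncertainty in a random noise, because it keeps worst-case analysis of linear systems within the class of Gaussian distributions \cite{DVKS,PJD}. This convenience depends on averaging. An adversary whose entropy is limited only on average may leave the nominal noise almost intact in some states of the system and distort it heavily in others. If the nominal model is known to be accurate in every state, then the resulting guarantee is conservative, and it is natural to ask by how much.

The framework of Vladimirov and Petersen \cite{VP} makes this question precise. They regard the conditional relative entropy of the noise, given the state, as a supply spent by a noise player. Their \emph{robustness index} $Z(\gamma)$ is the least mean supply per step which holds the system in a state distribution whose weighted second moment is at least $\gamma$ times the nominal one. For one-step reachable linear systems they reduce its computation to algebraic equations. The optimal noise is a linear function of a Gaussian state plus an independent Gaussian term, so its supply is in general an unbounded function of the state.

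Replacing the mean over the state by the essential supremum gives a \emph{peak index} $\Zp(\gamma)\ge Z(\gamma)$. It corresponds to the rectangular uncertainty sets of robust dynamic programming \cite{Iyengar,NE}, whose merits relative to averaged entropy constraints have been debated in decision theory \cite{ES,HSTW}. In linear-quadratic control, the conservatism of a single entropy budget has motivated separate constraints at each time step \cite{FFZ}, including models with independent noise values, for which linear policies and Gaussian noise remain optimal \cite{FFZFL}. For bounded deterministic disturbances, computable bounds from quadratic relaxations are studied in \cite{Megretski,SG}. We are not aware of an earlier system-independent bound for $\Zp/Z$.

The aim of this paper is to find the best such bound at each loss level. For asymptotically stable reachable linear systems with white Gaussian nominal noise and a positive definite quadratic loss, we prove that
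$$
    \sup_{\rm systems}\ \frac{\Zp(\gamma)}{Z(\gamma)}=c(\gamma),
    \qquad \gamma>1,
$$
where the dimensions are unrestricted and $c$ is the explicit function (\ref{c}). There is a critical level $\gamma_0$, with $4/(4-\pi)\le\gamma_0<13$, such that $c=\pi/2$ on $(1,\gamma_0]$. Beyond it, $c$ decreases strictly to $\pi^2/8$. Thus, bounding the entropy at every state improves the index of \cite{VP} by less than $58\%$ in any dimension. The factor $c(\gamma)$ cannot be lowered even for the one-step reachable systems considered there. For nonlinear systems no finite factor exists.

The two limiting constants have classical origins. The loss of $\pi/2$ on replacing a Gaussian variable by its sign underlies Bussgang's theorem \cite{Bussgang}, the positive semidefinite Grothendieck inequality \cite{Rietz} and Nesterov's bound for semidefinite relaxation \cite{Nesterov}. We borrow the projection argument behind these results. The number $8/\pi^2$ is the share of the first harmonic in the power of a square wave, and the response of a relay to a sinusoid in Gaussian noise is also well known \cite{Davenport,GV}. What is new here is that a suitable mixture of the two signals achieves $c(\gamma)$ for every system and, above all, that no noise strategy achieves a smaller factor for all systems. The extremal examples for static quadratic programs do not show this, since our systems are time-invariant and the player observes the past noise and may change the whole conditional distribution.

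Section~\ref{sec:indices} defines the two indices, and Section~\ref{sec:freq} recalls a frequency-domain formula for $Z$. The function $c$ is introduced in Section~\ref{sec:gap}, and the upper bound is proved in Section~\ref{sec:upper}. Sections~\ref{sec:family} and \ref{sec:lower} construct a multiscale family of systems and bound the loss which a peak-limited noise can cause in them. Section~\ref{sec:main} combines these results into the main theorem. Section~\ref{sec:example} treats one-dimensional systems.

\section{Linear systems with mean and peak constraints on the supply}
\label{sec:indices}

We consider a system with an $\mR^n$-valued state and an $\mR^m$-valued noise,
\begin{equation}
\label{sys}
    X_{k+1}=AX_k+BW_k,
\end{equation}
where $A$ is asymptotically stable and $(A,B)$ is reachable. The nominal noise is white with marginal distribution $R:=\cN(0,I_m)$. The nominal invariant state distribution is $\cN(0,\Gamma)$, where $\Gamma=A\Gamma A^{\rT}+BB^{\rT}$. Given a matrix $\Pi\succ0$, we call $(A,B,\Pi)$ a \emph{weighted system}. We write $\bD$ for relative entropy, $\sP_{W\mid X}$ for a conditional distribution, and $W_{0:t-1}:=(W_0,\ldots,W_{t-1})$.

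\begin{definition}
A holding strategy is a joint distribution of a pair $(X,W)$ such that $AX+BW$ has the same distribution as $X$. Its local supply and its loss are
$$
    D(X):=\bD(\sP_{W\mid X}(\cdot\mid X)\,\|\,R),
    \qquad
    \Xi:=\frac{\bE(X^{\rT}\Pi X)}{\Tr(\Pi\Gamma)}.
$$
For $\gamma>1$, the mean and peak robustness indices are the following infima over holding strategies:
\begin{equation}
\label{ZZ}
    Z(\gamma):=\inf_{\Xi\ge\gamma}\bE D(X),
    \qquad
    \Zp(\gamma):=\inf_{\Xi\ge\gamma}\ {\rm ess\,sup}\,D(X).
\end{equation}
\end{definition}

A holding strategy generates a stationary Markov chain, in which $W_k$ is drawn from $\sP_{W\mid X}(\cdot\mid X_k)$ given the past. Suppose $\bE D(X)<\infty$. Then $W$ is square integrable, and so is $X$, since $X_t-A^tX_0$ is bounded in $L^2$ and converges to $X$ in distribution. Also, $W_{0:n-1}$ has a density given $X_0$, and hence $X$ has a density by reachability. The absolute continuity conditions of \cite{VP} are therefore automatic, and $Z$ is the index defined there.

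Noise with memory gives the player no advantage. The following is a stationary form of the reduction to Markov strategies in \cite{VP}.

\begin{lemma}
\label{lem:markov}
Let $(W_k)_{k\in{\mathbb Z}}$ be stationary and square integrable, and let $X_k:=\sum_{j\ge0}A^jBW_{k-1-j}$. Suppose all $W_k$ with $k<0$ are measurable with respect to a $\sigma$-algebra $\cF$. Then $(X_0,W_0)$ defines a holding strategy, and
$$
    D(X_0)\le \bE\big(\bD(\sP_{W_0\mid\cF}\|R)\mid X_0\big).
$$
\end{lemma}

\begin{proof}
The sequence $X$ is stationary and satisfies (\ref{sys}). Since $X_0$ is $\cF$-measurable, $\sP_{W_0\mid X_0}$ is the conditional mean of $\sP_{W_0\mid\cF}$ given $X_0$. The inequality follows from the convexity of relative entropy.
\hfill\end{proof}

\section{Frequency-domain form of the mean robustness index}
\label{sec:freq}

Three scalar functions will be used throughout:
\begin{equation}
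\label{phi}
    \phi(s):=s-1-\ln s,
    \qquad
    \chi(\lambda):=\phi\Big(\frac1{1-\lambda}\Big)=\sum_{j\ge2}\Big(1-\frac1j\Big)\lambda^j,
\end{equation}
where $s>0$ and $0\le\lambda<1$, and the inverse $\ell:[0,\infty)\to[1,\infty)$ of the restriction of $\phi$ to $[1,\infty)$. The function $\ell$ is increasing and strictly concave, with $\ell'=\ell/(\ell-1)$ and $\ell(x)\sim x$ as $x\to\infty$. The tangent lines of $\phi$ give
\begin{equation}
\label{ell}
    \ell(x)=\inf_{0<\lambda<1}\frac{x-\ln(1-\lambda)}{\lambda}.
\end{equation}

Let $\langle\cdot\rangle$ denote the average over $\omega\in[-\pi,\pi]$. With $F(\omega):=(\re^{\ri\omega}I_n-A)^{-1}B$, put
$$
    \Lambda:=\frac{F^*\Pi F}{\Tr(\Pi\Gamma)},
    \qquad
    h:=\max_\omega\|\Lambda(\omega)\|,
$$
so that $\langle\Tr\Lambda\rangle=1$. Consider a centered stationary Gaussian noise with a bounded spectral density $S\succcurlyeq I_m$. Its loss is $\langle\Tr(\Lambda S)\rangle$. By \cite{WM}, it can be written as
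\begin{equation}
\label{wold}
    u_k+\Sigma^{1/2}\xi_k,
    \qquad
    \ln\det\Sigma=\langle\ln\det S\rangle,
\end{equation}
where the $\xi_k$ are independent and $R$-distributed, and $u_k$ is a time-invariant linear function of $(\xi_j)_{j<k}$. Since $2\bD(\cN(u,\Sigma)\|R)=|u|^2+\Tr\phi(\Sigma)$, Lemma~\ref{lem:markov} turns this noise into a holding strategy with
\begin{equation}
\label{gausscost}
    2\bE D(X)\le \bE|u_0|^2+\Tr\phi(\Sigma)=\langle\Tr\phi(S)\rangle.
\end{equation}
For $0\le\lambda<1/h$, define
$$
    S_\lambda:=(I_m-\lambda\Lambda)^{-1},
    \qquad
    g(\lambda):=\langle\Tr(\Lambda S_\lambda)\rangle,
    \qquad
    \cE(\lambda):=\langle\Tr\phi(S_\lambda)\rangle=\langle\Tr\chi(\lambda\Lambda)\rangle.
$$
Differentiation shows that $g'>0$ and $\cE'=\lambda g'$. The next lemma is a standard fact of risk-sensitive and anisotropy-based analysis \cite{DVKS,GD,PJD}, and its proof is included for convenience.

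\begin{lemma}
\label{lem:Z}
The function $g$ maps $[0,1/h)$ onto $[1,\infty)$, and $2Z(g(\lambda))=\cE(\lambda)$ for $0<\lambda<1/h$.
\end{lemma}

\begin{proof}
Since $\|\Lambda\|$ is Lipschitz, $1/(h-\|\Lambda\|)$ is not integrable, so that $g(\lambda)\to\infty$ as $\lambda\uparrow1/h$. The inequality $2Z(g(\lambda))\le\cE(\lambda)$ follows from (\ref{gausscost}). Conversely, take a holding strategy with finite mean supply and $\Xi\ge g(\lambda)$. Let $\Lambda_t$ be the block Toeplitz matrix of order $mt$ with symbol $\Lambda$. The chain rule, convexity and the variational formula for relative entropy give
$$
    2t\,\bE D(X)\ge2\bD(\sP_{W_{0:t-1}}\|R^t)
    \ge\lambda\bE(W_{0:t-1}^{\rT}\Lambda_tW_{0:t-1})+\ln\det(I_{mt}-\lambda\Lambda_t).
$$
The quadratic form is at least $\sum_{k=1}^t|\Pi^{1/2}(X_k-A^kX_0)|^2/\Tr(\Pi\Gamma)$, whose mean is $t\Xi+O(1)$. By Szeg\H{o}'s limit theorem \cite{BS}, the last term, divided by $t$, tends to $\langle\ln\det(I_m-\lambda\Lambda)\rangle$. Hence
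$2\bE D(X)\ge\lambda g(\lambda)-\langle\ln\det S_\lambda\rangle=\cE(\lambda)$.
\hfill\end{proof}

\section{Mixed Gaussian and harmonic signals and the gap function}
\label{sec:gap}

Let $G$ be a standard normal variable and let $C:=\sqrt2\cos\theta$, where $\theta$ is uniform on $[0,2\pi)$ and independent of $G$. We define a norm on $\mR^2$ and the square of its dual norm by
$$
    \psi(p,q):=\bE|pG+qC|,
    \qquad
    N(\sigma^2,b^2):=\max_{\psi(p,q)\le1}(p\sigma+qb)^2.
$$
Since $\psi$ is even in each argument, $N$ is well defined on $[0,\infty)^2$. It is continuous and homogeneous of degree one. From $\bE|G|=\sqrt{2/\pi}$ and $\bE|C|=2\sqrt2/\pi$ we obtain $N(1,0)=\pi/2$ and $N(0,1)=\pi^2/8$. The Hahn--Banach theorem in $L^1$ provides, for any $\sigma,b\ge0$, a Borel function $\eta_{\sigma,b}$ on $\mR^2$ such that
\begin{equation}
\label{eta}
    \eta_{\sigma,b}^2\le N(\sigma^2,b^2),
    \qquad
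    \bE(G\eta_{\sigma,b}(G,C))=\sigma,
    \qquad
    \bE(C\eta_{\sigma,b}(G,C))=b.
\end{equation}
It is a relay, that is, a multiple of the sign of $pG+qC$ for a maximizing pair $(p,q)$.

\begin{lemma}
\label{lem:psi}
For fixed $p$, the function $\psi(p,q)$ is concave in $q^2$. The function $N$ is superadditive:
\begin{equation}
\label{super}
    \sum_jN(x_j,y_j)\le N\Big(\sum_jx_j,\sum_jy_j\Big).
\end{equation}
In particular, $N$ increases strictly in each argument, and
\begin{equation}
\label{Nlin}
    N(x,y)\ge\frac\pi2x+\frac{\pi^2}8y.
\end{equation}
\end{lemma}

\begin{proof}
Let $p,q>0$; the boundary cases follow by continuity. Put $z:=q^2/(2p^2)$ and $\cI_j(z):=\re^{-z}{\rm I}_j(z)$, where ${\rm I}_0$ and ${\rm I}_1$ are the modified Bessel functions. Averaging first over $G$, and integrating by parts in $\theta$ for the second derivative, we find the classical relay gains
\begin{align*}
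    \partial_p\psi&=\sqrt{2/\pi}\ \bE\,\re^{-2z\cos^2\theta}=\sqrt{2/\pi}\ \cI_0,\\
    \partial_q\psi&=\sqrt{2/\pi}\ \frac qp\,\bE\big(2\sin^2\theta\ \re^{-2z\cos^2\theta}\big)
    =\sqrt{2/\pi}\ \frac qp\,(\cI_0+\cI_1).
\end{align*}
Thus $q^{-1}\partial_q\psi$ decreases in $q$, which is the first assertion. Euler's identity for $\psi$ yields
$$
    \frac{\partial(\psi^2)}{\partial(p^2)}=\frac2\pi\,\cI_0\big(\cI_0+2z(\cI_0+\cI_1)\big).
$$
Since ${\rm I}_0'={\rm I}_1$ and ${\rm I}_1'={\rm I}_0-{\rm I}_1/z$, the derivative of the right-hand side in $z$ is
$$
    \frac4\pi\big(\cI_0\cI_1-z(\cI_0^2-\cI_1^2)\big)=-\frac4\pi z\,\cI_0^2\,(\ln{\rm I}_0)''.
$$
This is nonpositive because ${\rm I}_0(z)=\bE\,\re^{z\cos\theta}$ is log-convex. Hence $\psi^2$ is convex in $p^2$. Being homogeneous of degree one in $(p^2,q^2)$, it is jointly convex, and therefore subadditive, in these variables.

Now choose $p_j,q_j\ge0$ with $\psi(p_j,q_j)^2=p_j\sqrt{x_j}+q_j\sqrt{y_j}=N(x_j,y_j)$. Let $p^2,q^2,x,y,\nu$ be the sums of $p_j^2,q_j^2,x_j,y_j,N(x_j,y_j)$, respectively. By the Cauchy--Schwarz inequality and subadditivity,
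$$
    \nu\le p\sqrt x+q\sqrt y\le\psi(p,q)\sqrt{N(x,y)}\le\sqrt{\nu N(x,y)},
$$
which proves (\ref{super}).
\hfill\end{proof}

\begin{definition}
The gap function is
\begin{equation}
\label{c}
    c(\gamma):=\frac1{\phi(\gamma)}\min_{1\le s\le\gamma}N(\phi(s),\gamma-s),
    \qquad\gamma>1.
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:c}
There is a number $\gamma_0\in[4/(4-\pi),13)$ such that $c=\pi/2$ on $(1,\gamma_0]$ and $c$ is strictly decreasing on $[\gamma_0,\infty)$. Moreover, $c(\gamma)\to\pi^2/8$ as $\gamma\to\infty$.
\end{lemma}

\begin{proof}
The function $c$ is continuous. The choices $s=\gamma$ and $s=1$ give
\begin{equation}
\label{cup}
    c(\gamma)\le\min\Big(\frac\pi2,\ \frac{\pi^2}8\,\frac{\gamma-1}{\phi(\gamma)}\Big).
\end{equation}
In particular, $c(13)<\pi/2$, because $3\pi<12-\ln13$. Next, $\phi(\gamma)-\phi(s)\le(1-1/\gamma)(\gamma-s)$. Together with (\ref{Nlin}), this shows that $c\ge\pi^2/8$ everywhere and that $c(\gamma)\ge\pi/2$ if $1-1/\gamma\le\pi/4$. Finally, the substitution $x=\phi(s)/\phi(\gamma)$ gives
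$$
    c(\gamma)=\min_{0\le x\le1}N\Big(x,\int_x^1\ell'(t\phi(\gamma))\,\rd t\Big).
$$
Since $\ell'$ is strictly decreasing, $c$ is nonincreasing. It decreases strictly wherever $c<\pi/2$, as the minimum is then attained at some $x<1$.
\hfill\end{proof}

\paragraph{\bf Remark} The gradient of $\psi$ lies on the dual unit sphere, so $N$ is determined by homogeneity and the identity $N(\cI_0^2,2z(\cI_0+\cI_1)^2)=\pi/2$ for $z\ge0$. Numerical evaluation, which is not used in the proofs, gives $\gamma_0\approx10.4$, $c(20)\approx1.43$ and $c(100)\approx1.29$. $\blacktriangle$

\section{Relay noise strategies and an upper bound for the peak index}
\label{sec:upper}

We add a sinusoid at the frequency of largest gain to the predictable part of the Gaussian noise (\ref{wold}), and replace each entry of the sum with the output of a relay.

\begin{lemma}
\label{lem:relay}
For any $0\le\lambda<1/h$ and $b\ge0$, there is a holding strategy with
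$$
    \Xi\ge g(\lambda)+hb^2,
    \qquad
    2D(X)\le N(\cE(\lambda),b^2)\quad\mbox{almost surely}.
$$
\end{lemma}

\begin{proof}
Take the representation (\ref{wold}) for $S=S_\lambda$. Choose $\omega_0$ and a unit vector $v\in\mC^m$ with $v^*\Lambda(\omega_0)v=h$. With a uniform phase $\theta$ independent of $\xi$, put
$$
    y_k:=\sqrt2\,b\,\Real(v\re^{\ri(k\omega_0+\theta)}).
$$
The $j$th entries of $u_k$ and $y_k$ have the form $\sigma_jG_k^j$ and $b_jC_k^j$, where $b_j=b|v_j|$, the variable $G_k^j$ is standard normal, and $C_k^j=\sqrt2\cos(k\omega_0+\theta+\arg v_j)$. If $\sigma_j=0$, we let $G_k^j$ be the $j$th entry of $\xi_{k-1}$, and we set $\arg0:=0$. Define a stationary noise by
$$
    W_k:=\Sigma^{1/2}\xi_k+\big(\eta_{\sigma_j,b_j}(G_k^j,C_k^j)\big)_{1\le j\le m}.
$$
Let $\cF$ be generated by $\theta$ and $(\xi_k)_{k<0}$. Given $\cF$, the vector $W_0$ is Gaussian with covariance matrix $\Sigma$. In view of (\ref{eta}), the inequality $x\le N(x,0)$, (\ref{super}) and (\ref{gausscost}),
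$$
    2\bD(\sP_{W_0\mid\cF}\|R)\le\Tr\phi(\Sigma)+\sum_jN(\sigma_j^2,b_j^2)\le N(\cE(\lambda),b^2).
$$
Lemma~\ref{lem:markov} gives the bound for $D(X)$.

Let $\cH$ be the closed linear span in $L^2$ of $\cos\theta$, $\sin\theta$ and the entries of all $\xi_k$. An element of the Gaussian part of $\cH$ which is orthogonal to $G_k^j$ is independent of $(G_k^j,C_k^j)$. By symmetry, $\sin(k\omega_0+\theta+\arg v_j)$ is also orthogonal to all bounded functions of this pair. Hence, by (\ref{eta}), the entrywise projection of $W_k$ onto $\cH$ is $\Sigma^{1/2}\xi_k+u_k+y_k$. By linearity, the projection of $X_0$ is the sum of the stationary responses to the Gaussian noise and to $y$. These responses are uncorrelated and have losses $g(\lambda)$ and $hb^2$. Projection does not increase the $L^2$-norm of any entry of $\Pi^{1/2}X_0$, which proves the bound for $\Xi$.
\hfill\end{proof}

\begin{theorem}
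\label{th:upper}
Every weighted system satisfies $\Zp(\gamma)\le c(\gamma)Z(\gamma)$ for all $\gamma>1$.
\end{theorem}

\begin{proof}
Let $g(\lambda_1)=\gamma$ and $\nu:=\cE(\lambda_1)/\phi(\gamma)$, so that $2Z(\gamma)=\nu\phi(\gamma)$ by Lemma~\ref{lem:Z}. The matrices $\Lambda$ and $S_{\lambda_1}$ commute and $\langle\Tr\Lambda\rangle=1$. Jensen's inequality, with the eigenvalues of $\Lambda$ as weights, gives
\begin{equation}
\label{jensen}
    \phi(\gamma)\le\langle\Tr(\Lambda\phi(S_{\lambda_1}))\rangle\le h\cE(\lambda_1),
\end{equation}
that is, $\nu\ge1/h$. The series in (\ref{phi}) shows that $\chi(\lambda x)\le x\chi(\lambda h)/h$ for $0\le x\le h$. Therefore,
\begin{equation}
\label{Echi}
    \cE(\lambda)\le\chi(\lambda h)/h\le\nu\chi(\lambda h).
\end{equation}
For $1\le s\le\gamma$, define $\lambda(s)\in[0,\lambda_1]$ by $\cE(\lambda(s))=\nu\phi(s)$. Since $\phi(s)=\chi(1-1/s)$, it follows from (\ref{Echi}) that $h\lambda(s)\ge1-1/s=\phi'(s)$. Using $\cE'=\lambda g'$, we obtain
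$$
    \frac{\rd}{\rd s}g(\lambda(s))=\frac{\nu\phi'(s)}{\lambda(s)}\le\nu h,
    \qquad 1<s<\gamma.
$$
Integration yields $g(\lambda(s))+h\nu(\gamma-s)\ge\gamma$ for all $s\in[1,\gamma]$. Lemma~\ref{lem:relay}, with $\lambda=\lambda(s)$ and $b^2=\nu(\gamma-s)$, now shows that $2\Zp(\gamma)\le\nu N(\phi(s),\gamma-s)$. It remains to minimize over $s$.
\hfill\end{proof}

\section{A multiscale family of linear systems}
\label{sec:family}

The proof above suggests that an extremal system has a flat gain on many narrow bands, placed so that the distortion products of the relay miss them. There is one more obstacle. By (\ref{super}), a player who alternates between Gaussian and harmonic signals may deliver more energy than one who mixes them. To make such alternation useless, we give the bands many different widths.

The construction depends on integers $M\ge2$, $K\ge1$ and $H\ge4$, which will be taken large in this order. Put
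$$
    Q:=M^2,\quad
    J:=\sum_{k=1}^KQ^k,\quad
    L:=H^{J+1},\quad
    n:=LQ^K,\quad
    \rho:=\frac{2MK}L.
$$
We regard vectors in $\mR^n$ as functions of $t\in\{0,\ldots,n-1\}$. For $0\le k\le K$, let $\cT_k$ be the partition of this set into consecutive \emph{blocks} of length $LQ^k$. The blocks of $\cT_0$ are called \emph{frames}. Split $\{1,\ldots,J\}$ into sets $\cJ_1,\ldots,\cJ_K$ with $|\cJ_k|=Q^k$, and define the \emph{carriers}
$$
    \omega_j:=2\pi H^j/L\in(0,\pi/2],\qquad1\le j\le J.
$$
The functions $\cos\omega_jt$ and $\sin\omega_jt$ are $L$-periodic and mutually orthogonal on every frame.

Let $1\le k\le K$. A block $T\in\cT_k$ consists of consecutive blocks $T_0,\ldots,T_{Q-1}\in\cT_{k-1}$. Consider the functions which vanish outside $T$ and are given on $T_a$ by
\begin{equation}
\label{coord}
    \sqrt{2/|T_a|}\ \Real\sum_{j\in\cJ_k}z_{a,j}\re^{\ri\omega_jt},
    \qquad z_{a,j}\in\mC,\quad0\le a<Q.
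\end{equation}
The real and imaginary parts of the $z_{a,j}$ are orthonormal coordinates on this subspace. Let $\wh P_T$ be the orthogonal projection onto it. Let $P_T$ be the projection onto the smaller subspace where, for each $j$, the sequence $(z_{a,j})_a$ is a complex linear combination of the sequences $(\re^{2\pi\ri la/Q})_a$ with $0\le l<M$. Its rank is $d_T:=2MQ^k$.

Sums over $T$ will run over $\cT_1\cup\ldots\cup\cT_K$. The ranges of the $\wh P_T$ are mutually orthogonal, since any two of them have disjoint supports or disjoint sets of carriers. Hence
\begin{equation}
\label{P}
    P:=\sum_TP_T
    \quad\mbox{is a projection of rank}\quad
    r:=\rho n,
    \qquad\mbox{and}\qquad
    \frac{d_T}r=\frac{|T|}{nK}.
\end{equation}
Our systems will be small perturbations of the shift register which stores the last $n$ values of a scalar noise and has weight $P$. Its loss is $\bE|PW_{0:n-1}|^2/r$. We first exhibit a noise with small mean supply.

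\begin{lemma}
\label{lem:flat}
There are numbers $\beta_M$, depending only on $M$ and tending to $1$ as $M\to\infty$, with the following property. For every $s\ge1$, there is a centered stationary scalar Gaussian noise with a bounded spectral density $S\ge1$ such that
$$
    \langle\phi(S)\rangle=\rho\phi(s),
    \qquad
    \bE|PW_{0:n-1}|^2/r\ge1+(s-1)\beta_M.
$$
\end{lemma}

\begin{proof}
Let $\Omega$ be the union of the intervals $[\omega_j,\omega_j+2\pi M/(LQ^k)]$, for $j\in\cJ_k$ and $1\le k\le K$, and of their reflections about zero. These intervals are disjoint, so $\langle1_\Omega\rangle=\rho$. Take $S:=1+(s-1)1_\Omega$. With $e_\omega:=(\re^{\ri\omega t})_{0\le t<n}$,
$$
    \bE|PW_{0:n-1}|^2=r+(s-1)\langle1_\Omega|Pe_\omega|^2\rangle.
$$
Let $j\in\cJ_k$ and $\omega=\omega_j+2\pi x/(LQ^k)$ with $0\le x\le M$. For $T\in\cT_k$ and $0\le l<M$, consider the function which equals $|T|^{-1/2}\re^{\ri\omega_jt+2\pi\ri la/Q}$ on $T_a$ and vanishes outside $T$. These functions are orthonormal and lie in the complexified range of $P$. The inner product of each with $e_\omega$ factors into two geometric sums. Put $\sinc\,y:=\sin(\pi y)/(\pi y)$. Since $|d^{-1}\sum_{a=0}^{d-1}\re^{2\pi\ri ya/d}|\ge|\sinc\,y|$ for every positive integer $d$, this inner product has modulus at least $|T|^{1/2}|\sinc(x-l)\,\sinc(x/Q)|$. Consequently,
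$$
    |Pe_\omega|^2\ge n\,\sinc^2(1/M)\sum_{l=0}^{M-1}\sinc^2(x-l).
$$
The left-hand side is even in $\omega$, so the assertion holds with
$$
    \beta_M:=\frac{\sinc^2(1/M)}M\sum_{l=0}^{M-1}\int_0^M\sinc^2(x-l)\,\rd x.
$$
This tends to $1$ because $\int_{\mR}\sinc^2x\,\rd x=1$.
\hfill\end{proof}

\section{Loss caused by a peak-limited noise in the multiscale systems}
\label{sec:lower}

Fix $\kappa>0$. Consider any scalar noise and any filtration such that $W_t$ is $\cF_{t+1}$-measurable and
\begin{equation}
\label{peak}
    2\bD(\sP_{W_t\mid\cF_t}\|\cN(0,1))\le\rho\kappa
    \quad\mbox{almost surely},\qquad0\le t<n.
\end{equation}
Talagrand's inequality \cite{Talagrand} states that the monotone coupling of a real random variable $W$ with a standard normal variable $\xi$ satisfies $\bE(W-\xi)^2\le2\bD(\sP_W\|\cN(0,1))$. We apply it conditionally on $\cF_t$. The conditional distribution of $W_t$ has a density, so its normal quantile transform $\xi_t$ is standard normal, $\cF_{t+1}$-measurable and independent of $\cF_t$. With $u_t:=\bE(W_t\mid\cF_t)$, we obtain
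\begin{equation}
\label{couple}
    W_t=\xi_t+u_t+\Delta_t,
    \qquad
    \bE(\Delta_t\mid\cF_t)=0,
    \qquad
    u_t^2+\bE(\Delta_t^2\mid\cF_t)\le\rho\kappa.
\end{equation}
For a vector $u\in\mR^n$, define
$$
    x_T:=\frac{|\wh P_Tu|^2}{d_T},
    \qquad
    \cL(u):=\sum_T\frac{d_T}r\,\ell(x_T).
$$
If $u_t^2\le\rho\kappa$ for all $t$, then orthogonality gives
\begin{equation}
\label{energy}
    \sum_T\frac{d_T}r\,x_T\le\frac{|u|^2}r\le\kappa.
\end{equation}
The first lemma bounds the loss in terms of $\cL$. It matters that $\ell$ is applied to the realized energies $x_T$, before any expectation is taken.

\begin{lemma}
\label{lem:stoch}
For any $\eps>0$ there is $M_0$, depending only on $\eps$ and $\kappa$, such that for $M\ge M_0$ and all $K$ and $H$, every noise satisfying (\ref{peak}) obeys
$$
    \sqrt{\bE|PW_{0:n-1}|^2/r}\le\sqrt{\bE\cL(u)+\eps}+8\sqrt{\kappa/M}+\sqrt{\rho\kappa}.
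$$
\end{lemma}

\begin{proof}
The $\Delta_t$ are uncorrelated, so $\bE|P\Delta|^2\le\rho\kappa r$. This accounts for the last term, and it remains to estimate $P(\xi+u)$.

Fix $T\in\cT_k$. In the coordinates (\ref{coord}), write $\wh P_T\xi$ as $\zeta=(\zeta_0,\ldots,\zeta_{Q-1})$ and $\wh P_Tu$ as $v=(v_0,\ldots,v_{Q-1})$, with components in $\mC^{Q^k}\cong\mR^{2Q^k}$. The vector $\zeta_a$ is standard normal and independent of everything which precedes $T_a$. However, $v_a$ may depend on $\zeta_a$. We therefore use the delayed sequence $v':=(0,v_0,\ldots,v_{Q-2})$, which is predictable. A cyclic shift multiplies the $l$th Fourier coefficient by $\re^{-2\pi\ri l/Q}$, and $P_T$ multiplies the norm of a sequence with one nonzero component by $\sqrt{M/Q}$. Hence
\begin{equation}
\label{delay}
    |P_T(v-v')|\le\big(2\pi M/Q+\sqrt{M/Q}\big)|v|\le8M^{-1/2}|v|.
\end{equation}
By (\ref{energy}), these errors together account for the term $8\sqrt{\kappa/M}$.

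Put $Y_T:=P_T(\zeta+v')$, and let a dot denote the real inner product. Under the change of measure with density $\exp(-v'\cdot\zeta-|v'|^2/2)$, the vector $\zeta+v'$ is standard normal, as is seen by conditioning on one component at a time. Thus, for $0<\lambda<1$, the random variable
$$
    V_\lambda:=(1-\lambda)^{d_T/2}\exp\big(\lambda|Y_T|^2/2-v'\cdot\zeta-|v'|^2/2\big)
$$
has mean one. Since $\ln V_\lambda\le V_\lambda$ and $|v'|^2\le d_Tx_T$,
\begin{equation}
\label{path}
    \frac{|Y_T|^2}{d_T}\le\frac{x_T-\ln(1-\lambda)}\lambda+\frac{2(|v'\cdot\zeta|+V_\lambda)}{\lambda d_T}.
\end{equation}
Given $\delta>0$, there is a finite set of values of $\lambda$ over which the minimum in (\ref{ell}) is at most $\ell(x)+\delta(1+x)$ for all $x\ge0$. Indeed, $\lambda=1/(1+\delta/2)$ serves for all large $x$, and compactness applies to the rest. Take the minimum of (\ref{path}) over this set, bounding its last term by the sum over the set. Predictability gives $\bE(v'\cdot\zeta)^2=\bE|v'|^2\le d_T\bE x_T$. As $d_T\ge M$, it follows that
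$$
    \bE|Y_T|^2/d_T\le\bE\ell(x_T)+(\delta+C_\delta M^{-1/2})(1+\bE x_T),
$$
where $C_\delta$ depends only on $\delta$. Summing with the weights $d_T/r$ and using (\ref{energy}), we obtain $\sum_T\bE|Y_T|^2/r\le\bE\cL(u)+\eps$ if $\delta$ is small and $M$ is large. The triangle inequality in $L^2$ completes the proof.
\hfill\end{proof}

The second lemma is deterministic. It compares $\cL$ with
\begin{equation}
\label{gk}
    \gamma_\kappa:=\max\{\ell(x)+y:\ x,y\ge0,\ N(x,y)\le\kappa\}.
\end{equation}

\begin{lemma}
\label{lem:det}
Fix $\eps>0$ and $M$. If $K$ is sufficiently large, and then $H$ is sufficiently large, every $u\in\mR^n$ with $\max_tu_t^2\le\rho\kappa$ satisfies $\cL(u)\le\gamma_\kappa+\eps$.
\end{lemma}

\begin{proof}
Let $\bM$ denote the average over $0\le t<n$, and let $\bM_k$ be the conditional average over the blocks of $\cT_k$. Put $w:=u/\sqrt\rho$, so that
\begin{equation}
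\label{w}
    |w_t|\le\sqrt\kappa,
    \qquad
    |\wh P_Tw|^2=|T|x_T/K.
\end{equation}

\emph{Step 1: a conjugate function.} For $p\ge0$, let
$$
    U(p^2):=\max_{\sigma\ge0}\big(p\sigma-\ell(\sigma^2)\big).
$$
If $\sigma^2=\chi(\lambda)$, then the derivative of $\ell(\sigma^2)$ in $\sigma$ is $2\sigma\ell'(\sigma^2)=2\sqrt{\chi(\lambda)}/\lambda$. By (\ref{phi}), it increases strictly from $\sqrt2$ to $\infty$. Hence $U(p^2)=-1$ for $p\le\sqrt2$. For $p>\sqrt2$, the maximum is attained where this derivative equals $p$, and $U'(p^2)=\sigma/(2p)=\lambda/4$. Therefore, $U$ is convex and Lipschitz with constant $1/4$.

\emph{Step 2: a test function.} Fix $\delta>0$ and choose $\tau>0$ such that $\ell(x)\le(1+\delta)x$ for $x>\tau$. Call a block $T$ \emph{weak} if $x_T\le\tau$, and \emph{strong} otherwise. For a weak block, put $\alpha_T:=2\ell'(x_T)$ (or $\alpha_T:=0$ if $x_T=0$) and $p_T:=\alpha_T\sqrt{x_T}$. For a strong block, put $\alpha_T:=2$ and $p_T:=0$. By Step 1, in all cases $p_T\le p_*:=2\sqrt\tau\,\ell'(\tau)$ and
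\begin{equation}
\label{tangent}
    \ell(x_T)\le\alpha_Tx_T-U(p_T^2)-x_T1_{\{x_T>\tau\}}+\delta x_T.
\end{equation}
Define
$$
    f_k:=\sum_{T\in\cT_k\ {\rm weak}}\alpha_T\wh P_Tw,
    \qquad
    f:=\sum_{k=1}^Kf_k,
    \qquad
    \tilde f:=2\sum_{T\ {\rm strong}}\wh P_Tw,
$$
and let $p:=(\bM_0f^2)^{1/2}$ and $q:=(\bM_0\tilde f^2)^{1/2}$, which are constant on frames. Also, let $p_k$ be the function equal to $p_T$ on each $T\in\cT_k$, and let $\bar p^2:=K^{-1}\sum_kp_k^2$. By (\ref{P}) and (\ref{w}),
$$
    \sum_T\frac{d_T}r\alpha_Tx_T=\bM(w(f+\tilde f)),
    \qquad
    \sum_{T\ {\rm strong}}\frac{d_T}rx_T=\frac14\bM q^2.
$$
In particular, $\bM q^2\le4\kappa$. Summing (\ref{tangent}) with the weights $d_T/r$ and using the convexity of $U$, we obtain
\begin{equation}
\label{L1}
    \cL(u)\le\bM\big(\sqrt\kappa\,|f+\tilde f|-U(\bar p^2)-q^2/4\big)+\delta\kappa.
\end{equation}

\emph{Step 3: separation of time scales.} Let $D_k:=\bM_0f_k^2$. Different levels have different carriers, so $p^2=\sum_kD_k$. The function $f_k$ is $L$-periodic on each block of $\cT_{k-1}$, so $D_k$ is constant on these blocks. By (\ref{w}), $\bM_kD_k=p_k^2/K$, and hence
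\begin{equation}
\label{Dk}
    0\le D_k\le Qp_*^2/K,
    \qquad
    \bM p^2\le p_*^2.
\end{equation}
The functions $D_k-\bM_kD_k=(\bM_{k-1}-\bM_k)D_k$ are mutually orthogonal, and their sum is $p^2-\bar p^2$. Consequently,
\begin{equation}
\label{mart}
    \bM|U(p^2)-U(\bar p^2)|\le\frac14\big(\bM(p^2-\bar p^2)^2\big)^{1/2}\le\frac{Qp_*^2}{4\sqrt K}.
\end{equation}

\emph{Step 4: the average over a frame.} On a fixed frame,
$f+\tilde f=\sqrt2\,\Real\sum_{j=1}^Jz_j\re^{\ri\omega_jt}$. Call $j\in\cJ_k$ weak or strong according to the type of the block of $\cT_k$ which contains the frame. The sums of $|z_j|^2$ over the weak and the strong indices are $p^2$ and $q^2$. By (\ref{Dk}), $|z_j|\le p_*\sqrt{Q/K}$ for weak $j$.

For a fixed nonzero integer vector $(a_j)$, we have $0<|\sum_ja_jH^j|<L$ for all large $H$, and then $\exp(\ri t\sum_ja_j\omega_j)$ has zero average over the frame. So, for $t$ uniform on the frame, the phases $(\omega_jt)_j$ converge in distribution modulo $2\pi$ to independent uniform phases $(\theta_j)_j$ as $H\to\infty$. The functions $|\Real\sum_jz_j\re^{\ri\theta_j}|$ with $|z|\le1$ form a compact family in the uniform norm. Therefore,
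$$
    \bM_0|f+\tilde f|\le\bE\Big|\sqrt2\,\Real\sum_jz_j\re^{\ri\theta_j}\Big|+\eps_H\sqrt{p^2+q^2},
$$
where $\eps_H$ depends only on $J$ and $H$, and tends to zero as $H\to\infty$.

We now use the $L^1$ Berry--Esseen bound \cite{CGS}. For independent centered variables $Y_j$ with total variance $p^2>0$, the means of a $1$-Lipschitz function at $\sum_jY_j$ and at $pG$ differ by at most an absolute constant times $p^{-2}\sum_j\bE|Y_j|^3$. Hence the weak part of the sum can be replaced by $pG$ with an error at most $C_0p_*\sqrt{Q/K}$, where $C_0$ is an absolute constant. The strong part of $\sum_jz_j\re^{\ri\theta_j}$ is rotation invariant, and its modulus $\varrho$ satisfies $\bE\varrho^2=q^2$. After the replacement, the expectation thus equals $\bE\psi(p,\varrho)$, which is at most $\psi(p,q)$ by Lemma~\ref{lem:psi} and Jensen's inequality. We conclude that
\begin{equation}
\label{frame}
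    \bM_0|f+\tilde f|\le\psi(p,q)+C_0p_*\sqrt{Q/K}+\eps_H\sqrt{p^2+q^2}.
\end{equation}

\emph{Step 5: duality.} For any $p,q\ge0$, there are $\sigma,b\ge0$ with $N(\sigma^2,b^2)=\kappa$ and $\sqrt\kappa\,\psi(p,q)=p\sigma+qb$. By the definition of $U$,
$$
    \sqrt\kappa\,\psi(p,q)-U(p^2)-q^2/4\le\ell(\sigma^2)+b^2\le\gamma_\kappa.
$$
Substitution of (\ref{mart}) and (\ref{frame}) into (\ref{L1}) now gives
$$
    \cL(u)\le\gamma_\kappa+\delta\kappa+\frac{Qp_*^2}{4\sqrt K}
    +C_0p_*\sqrt{\frac{\kappa Q}K}+\eps_H\sqrt{\kappa(p_*^2+4\kappa)}.
$$
The number $p_*$ depends only on $\delta$. It remains to choose $\delta$, then $K$, and then $H$.
\hfill\end{proof}

\section{The exact worst-case ratio of the robustness indices}
\label{sec:main}

We can now prove the main result.

\begin{theorem}
\label{th:main}
For every $\gamma>1$,
$$
    \sup\frac{\Zp(\gamma)}{Z(\gamma)}=c(\gamma),
$$
where $c$ is given by (\ref{c}). The supremum is over all dimensions $n,m$ and all systems (\ref{sys}) with nominal noise distribution $\cN(0,I_m)$, asymptotically stable $A$, reachable $(A,B)$ and $\Pi\succ0$. It is unchanged if $A$ is required to be nilpotent and either $m=1$, or $m=n$ and $B$ is nonsingular.
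\end{theorem}

\begin{proof}
In view of Theorem~\ref{th:upper}, it suffices to prove the lower bound in each of the two restricted classes. Fix $0<\kappa<c(\gamma)\phi(\gamma)$ and $s>\gamma$. We claim that $\gamma_\kappa<\gamma$. Indeed, if $\ell(x)+y\ge\gamma$, then $s':=\min(\ell(x),\gamma)$ satisfies $\phi(s')\le x$ and $\gamma-s'\le y$, whence $N(x,y)\ge c(\gamma)\phi(\gamma)>\kappa$.

Choose $\gamma'\in(\gamma_\kappa,\gamma)$ and $\eps>0$ with $\sqrt{\gamma_\kappa+2\eps}+2\eps\le\sqrt{\gamma'}$. Take $M$ so large that Lemma~\ref{lem:stoch} applies, $8\sqrt{\kappa/M}\le\eps$, and $1+(s-1)\beta_M>\gamma$. Then take $K$ and $H$ as in Lemma~\ref{lem:det}, with $H$ so large that $\sqrt{\rho\kappa}\le\eps$. By these two lemmas, every noise satisfying (\ref{peak}) has
\begin{equation}
\label{below}
    \bE|PW_{0:n-1}|^2/r\le\gamma'<\gamma.
\end{equation}

Let $A$ be the shift $A(x_1,\ldots,x_n)^{\rT}=(x_2,\ldots,x_n,0)^{\rT}$. For $\delta>0$, put $\Pi:=P+\delta I_n$, and let $B$ be either the column $(0,\ldots,0,1)^{\rT}$ or the matrix ${\rm diag}(\delta,\ldots,\delta,1)$. Both choices give weighted systems, and $\Tr(\Pi\Gamma)\to r$ as $\delta\to0$.

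Consider a holding strategy with $2D(X)\le\rho\kappa$ almost surely. Marginalization does not increase relative entropy, so each entry of its noise satisfies (\ref{peak}) in the filtration of the Markov chain. By (\ref{couple}), each entry has $L^2$-norm at most $1+\sqrt{\rho\kappa}$. Since $A^n=0$, the state $X_n$ differs by $O(\delta)$ in $L^2$ from the vector formed by the last entries of $W_0,\ldots,W_{n-1}$. Thus (\ref{below}) gives $\Xi\le\gamma'+O(\delta)$, uniformly over these strategies. For small $\delta$, none of them reaches the level $\gamma$, and so $2\Zp(\gamma)\ge\rho\kappa$.

On the other hand, apply the noise of Lemma~\ref{lem:flat} to the last input, and independent nominal noise to the other inputs, if any. For small $\delta$ the loss exceeds $\gamma$, and (\ref{gausscost}) gives $2Z(\gamma)\le\rho\phi(s)$. Hence $\Zp(\gamma)/Z(\gamma)\ge\kappa/\phi(s)$. Letting $\kappa\uparrow c(\gamma)\phi(\gamma)$ and $s\downarrow\gamma$ completes the proof.
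\hfill\end{proof}

The dimensions in this construction are very large, and we do not determine the supremum for a prescribed $n$.

\paragraph{\bf Remark} Linearity cannot be omitted. Let the state consist of the last $n$ values of a scalar noise and a variable $Y$, where $Y_{k+1}=W_k$ if $W_{k-1},\ldots,W_{k-n}$ are all positive, and $Y_{k+1}=0$ otherwise. Use (\ref{ZZ}) with the normalized loss $\Xi=2^n\bE Y^2$. Drawing $W_k$ from $\cN(0,\gamma)$ after $n$ positive values, and from $\cN(0,1)$ otherwise, shows that $2Z(\gamma)\le2^{-n}\phi(\gamma)$. If $2D(X)\le\delta^2$, then Pinsker's inequality bounds the conditional probability of a positive value by $(1+\delta)/2$, and (\ref{couple}) bounds the conditional second moment by $(1+\delta)^2$. Thus $\Xi\le(1+\delta)^{n+2}$, and $2\Zp(\gamma)\ge(\ln\gamma)^2/(n+2)^2$. The ratio grows exponentially in $n$. $\blacktriangle$

\section{Illustrative example: the gap in one dimension}
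\label{sec:example}

The constant $\pi/2$ is already approached, at loss levels close to one, by the scalar systems studied in \cite{VP}. Let $n=m=1$ and $0<|A|<1$, and normalize $B=\sqrt{1-A^2}$ and $\Pi=\Gamma=1$. With $a:=|A|/B$, we have
$$
    h=\frac{1+|A|}{1-|A|},
    \qquad
    \langle\Lambda^2\rangle=1+2a^2.
$$
Expanding $g$ and $\cE$ at $\lambda=0$ in Lemma~\ref{lem:Z} gives $2Z(\gamma)\sim(\gamma-1)^2/(2+4a^2)$ as $\gamma\downarrow1$.

Consider a holding strategy with $2D(X)\le\delta^2$. The coupling (\ref{couple}) yields
$$
    |\bE(W\mid X)|\le\delta,
    \qquad
    \bE W^2\le(1+\delta)^2,
    \qquad
    \bE|X|\le\sqrt{2/\pi}+\frac{B\delta}{1-|A|}.
$$
Since $\bE X^2=\bE(AX+BW)^2$, it follows that
$$
    \Xi-1=\frac{2A}B\bE(XW)+\bE W^2-1\le2\big(1+a\sqrt{2/\pi}\big)\delta+h\delta^2.
$$
Therefore,
$$
    \liminf_{\gamma\downarrow1}\frac{\Zp(\gamma)}{Z(\gamma)}\ge\frac{1+2a^2}{2(1+a\sqrt{2/\pi})^2},
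$$
and the right-hand side tends to $\pi/2$ as $|A|\to1$.

At large loss levels the gap disappears for these systems. Adding $\pm\delta({\rm sign}\,A)^k$ to the nominal noise, with one random choice of sign, gives the loss $1+h\delta^2$ at a peak supply of at most $\delta^2/2$. Together with (\ref{jensen}), this implies $\Zp(\gamma)/Z(\gamma)\le(\gamma-1)/\phi(\gamma)$, which tends to $1$ as $\gamma\to\infty$. The gap of at least $\pi^2/8$ which Theorem~\ref{th:main} exhibits at large $\gamma$ thus requires more than one state variable.

\begin{thebibliography}{99}

\bibitem{BS}
A. B\"ottcher and B. Silbermann, {\em Introduction to Large Truncated Toeplitz Matrices}, Springer, New York, 1999.

\bibitem{Bussgang}
J. J. Bussgang, {\em Crosscorrelation functions of amplitude-distorted Gaussian signals}, Tech. Report 216, Research Laboratory of Electronics, MIT, 1952.

\bibitem{CGS}
L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, {\em Normal Approximation by Stein's Method}, Springer, Berlin, 2011.

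\bibitem{Davenport}
W. B. Davenport, Jr., {\em Signal-to-noise ratios in band-pass limiters}, J. Appl. Phys., 24 (1953), pp. 720--727.

\bibitem{DVKS}
P. Diamond, I. Vladimirov, A. Kurdjukov, and A. Semyonov, {\em Anisotropy-based performance analysis of linear discrete time invariant control systems}, Internat. J. Control, 74 (2001), pp. 28--42.

\bibitem{ES}
L. G. Epstein and M. Schneider, {\em Recursive multiple-priors}, J. Econom. Theory, 113 (2003), pp. 1--31.

\bibitem{FFZ}
L. Falconi, A. Ferrante, and M. Zorzi, {\em Distributionally robust LQG control under distributed uncertainty}, arXiv:2306.05227, 2023.

\bibitem{FFZFL}
M. Fochesato, L. Falconi, M. Zorzi, A. Ferrante, and J. Lygeros, {\em Distributionally robust LQG with Kullback-Leibler ambiguity sets}, arXiv:2505.08370, 2025.

\bibitem{GV}
A. Gelb and W. E. Vander Velde, {\em Multiple-Input Describing Functions and Nonlinear System Design}, McGraw-Hill, New York, 1968.

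\bibitem{GD}
K. Glover and J. C. Doyle, {\em State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity}, Systems Control Lett., 11 (1988), pp. 167--172.

\bibitem{HSTW}
L. P. Hansen, T. J. Sargent, G. Turmuhambetova, and N. Williams, {\em Robust control and model misspecification}, J. Econom. Theory, 128 (2006), pp. 45--90.

\bibitem{Iyengar}
G. N. Iyengar, {\em Robust dynamic programming}, Math. Oper. Res., 30 (2005), pp. 257--280.

\bibitem{Megretski}
A. Megretski, {\em Relaxations of quadratic programs in operator theory and system analysis}, in Systems, Approximation, Singular Integral Operators, and Related Topics, Birkh\"auser, Basel, 2001, pp. 365--392.

\bibitem{Nesterov}
Yu. Nesterov, {\em Semidefinite relaxation and nonconvex quadratic optimization}, Optim. Methods Softw., 9 (1998), pp. 141--160.

\bibitem{NE}
A. Nilim and L. El Ghaoui, {\em Robust control of Markov decision processes with uncertain transition matrices}, Oper. Res., 53 (2005), pp. 780--798.

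\bibitem{PJD}
I. R. Petersen, M. R. James, and P. Dupuis, {\em Minimax optimal control of stochastic uncertain systems with relative entropy constraints}, IEEE Trans. Automat. Control, 45 (2000), pp. 398--412.

\bibitem{Rietz}
R. E. Rietz, {\em A proof of the Grothendieck inequality}, Israel J. Math., 19 (1974), pp. 271--276.

\bibitem{SG}
T. H. Summers and P. J. Goulart, {\em Performance bounds for constrained linear min-max control}, arXiv:1307.2087, 2013.

\bibitem{Talagrand}
M. Talagrand, {\em Transportation cost for Gaussian and other product measures}, Geom. Funct. Anal., 6 (1996), pp. 587--600.

\bibitem{VP}
I. G. Vladimirov and I. R. Petersen, {\em State distributions and minimum relative entropy noise sequences in uncertain stochastic systems: the discrete time case}, arXiv:1208.3811, 2012.

\bibitem{WM}
N. Wiener and P. Masani, {\em The prediction theory of multivariate stochastic processes, I}, Acta Math., 98 (1957), pp. 111--150.

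\end{thebibliography}

\end{document}
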